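# Collapse under Class Imbalance: A First-Order Transition and a Training-Time Lower Bound for the Teacher-Student Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pezzicoli, Ros, Landes and Baity-Jesi modelled anomaly detection by a teacher-student perceptron trained at temperature $T$ on the error-counting loss. They found that the best fraction $\rho$ of anomalies in the training set differs from $1/2$, and saw no phase transition when varying it. We prove limits on how far from balance this student can be trained. For every $T>0$, teacher bias and fixed number $\alpha$ of samples per dimension, the student collapses discontinuously to a constant classifier. The threshold lies strictly below $\rho_s=1/(1+e^{1/T})$, and we find its asymptotics for small and large $\alpha$. For fixed $\rho<\rho_s$, the constant classifier remains a trap even when data are abundant. In dimension $N$, Langevin and Metropolis training from a random direction with equilibrated bias need time $\exp[(c-o(1))N/\log\alpha]$ when $1\ll\log\alpha\ll N/\log N$. The constant $c$ is explicit and matches the height of the free-energy barrier. With $N^5$ samples, one Metropolis chain learns in $N^4$ steps on balanced data and needs $e^{\Omega(N/\log N)}$ steps when $\rho<\rho_s$.

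## 1 INTRODUCTION

The class proportions of a training set can often be chosen, and the usual choice is to make them equal. Pezzicoli et al. [1] questioned this practice in a model of anomaly detection. Inputs are Gaussian, a teacher perceptron declares one of their tails anomalous, and a student perceptron learns both a direction and a bias. Their replica calculation shows that the optimal train imbalance is generally not $1/2$, and they suggest tuning it as a hyperparameter.

Their numerical solutions make such tuning look safe. They report smooth dependence on the train imbalance, without phase transitions, and describe the loss of performance at high noise as a crossover. They also observe that strongly biased students are favored by entropy.

We show that this entropic effect always produces a true phase transition, and that it obstructs training on very large datasets. All proofs are free of replica assumptions.

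**Contributions.** Our results concern the model of [1], with its error-counting loss, at fixed positive temperature.

1. **The collapse is first order.** As the train imbalance or the temperature crosses a threshold, the overlap jumps to $0$ and the balanced accuracy jumps to $1/2$ (Theorem 1).
2. **We locate the transition.** As $\alpha\to0$, the threshold is exponentially close to $\rho_s$. As $\alpha\to\infty$, it is asymptotic to $T\log\log\alpha/(2\alpha)$, and the student falls from almost perfect performance to chance (Theorem 2).
3. **Polynomially many samples do not remove the trap.** If $|\rho-\frac12|>\frac12\tanh\frac1{2T}$, thermal training from a random direction with equilibrated bias needs nearly exponential time (Theorem 3). We compute the height of the barrier (Theorem 4), and separate balanced from imbalanced training for one explicit chain (Theorem 5).

**Related work.** The closest work is [1], from which we take the model and the energy-entropy picture. Other high-dimensional analyses of imbalance treat Gaussian mixtures [2, 3, 4]. Among them, [4] finds thresholds for the max-margin classifier when the minority fraction vanishes with the dimension. Imbalance is known to delay gradient methods [5, 6], and networks pass near the best constant predictor early in training [7]. It also slows some samplers by polynomial factors [8]. We know of no earlier superpolynomial training-time bound caused by a fixed class proportion.

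First-order learning transitions are classical for perceptrons with binary weights [9, 10]. Here the weights are continuous, and the learned bias drives the transition. Deriving time bounds from free-energy wells follows Jerrum [11] and Ben Arous, Gheissari and Jagannath [12]. Adding samples one at a time is the cavity method, as developed by Talagrand [13].

## 2 FRAMEWORK

### 2.1 Model

**Problem setting.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We normalize weights to unit length. The teacher $(\mathbf w^0,b_0)$ calls $\mathbf S\in\mathbb R^N$ an anomaly if $\mathbf w^0\cdot\mathbf S+b_0>0$. The intrinsic imbalance is $\rho_0=\Phi(b_0)$.

The training set has $P=\alpha N$ independent samples. Of these, $\rho P$ are standard Gaussian vectors conditioned to be anomalies, and the rest are conditioned to be normal. Thus $\rho$ is the $\rho_{\rm train}$ of [1]. Exchanging the class names maps $(\rho,b_0)$ to $(1-\rho,-b_0)$. We therefore take $\rho\le1/2$ and allow any fixed $b_0\in\mathbb R$.

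**The Gibbs student.** A student $(\mathbf w,b)$ *flags* $\mathbf S$ if $\mathbf w\cdot\mathbf S+b>0$. Its loss $\mathcal E$ is the number of training errors, as in the saddle-point equations of [1]. With $\beta=1/T$, the Gibbs measure is proportional to $e^{-\beta\mathcal E}d\mu$, where $\mu$ is the uniform probability on $\mathbb S^{N-1}\times[-N,N]$.

Some cutoff on $b$ is needed, because with the flat measure of [1] the partition function is infinite at $T>0$. With high probability (w.h.p.), ours only discards further copies of the two constant classifiers.

**Metrics and phases.** The overlap is $R=\mathbf w\cdot\mathbf w^0$. Let $p_+$ and $p_-$ be the probabilities of flagging a new anomaly and a new normal sample. Both are functions of $(R,b)$. The balanced accuracy is $a_{\rm bal}=\frac12(1+p_+-p_-)$. As $N\to\infty$, we say that the Gibbs student

- *collapses* if $R$, $p_+$ and $p_-$ tend to $0$ in probability;
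- *$\delta$-learns* if w.h.p. $R\ge\delta$ and $a_{\rm bal}\ge\frac12+\delta$.

### 2.2 Types of Dynamics

We call the following processes *thermal dynamics*.

**Langevin dynamics.** This is the dynamics assumed in [1]. Since the loss is discontinuous, we define it as the reversible diffusion with Dirichlet form $\int(|\nabla_{\mathbf w}g|^2+\omega|\partial_bg|^2)$ under the Gibbs measure. The mobility $\omega>0$ of the bias is arbitrary.

**Discrete chains.** These perform a prescribed sequence of steps of two kinds. A *Metropolis step* uses any data-independent proposal that is symmetric with respect to $\mu$, of any size. A *local step* is any move that preserves the Gibbs measure and displaces $\mathbf w$ by at most $\eta$. It may depend on the data and change $b$ freely. We set $\eta=0$ for dynamics without local steps.

The *equilibrated start* draws $\mathbf w$ uniformly, and then $b$ from its conditional Gibbs law. One heat-bath update of the bias produces it from any initial bias.

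## 3 THEORETICAL ANALYSIS

### 3.1 Statistical Mechanics Approach

We measure Boltzmann weights relative to the classifier that flags nothing. A student that flags $n_+$ training anomalies and $n_-$ normal samples has weight $W=e^{\beta(n_+-n_-)}$. Put $Z(A)=\int_AW\,d\mu$, let $Z$ be the total mass, and let $F=\mathbb E\log Z$.

With $a_+=e^\beta-1$ and $a_-=1-e^{-\beta}$, independence gives $\mathbb EW=e^{P\psi}$, where

$$\psi(R,b)=\rho\log(1+a_+p_+)+(1-\rho)\log(1-a_-p_-).$$

The annealed free entropy is

$$\Sigma(R,b)=\tfrac12\log(1-R^2)+\alpha\psi(R,b).$$

At $R=0$, flagging a small fraction $p=\Phi(b)$ of the inputs gives $\psi\approx[\rho a_+-(1-\rho)a_-]p$. This changes sign at the *spinodal*

$$\rho_s(T)=\frac1{1+e^{1/T}},\qquad\text{equivalently}\qquad T_s(\rho)=\frac1{\log\frac{1-\rho}{\rho}}.$$

The Gibbs measure has the form of a posterior for labels flipped with probability $\rho_s$, a correspondence used in [14]. When $\rho<\rho_s$, the student can explain all the anomalies as label noise.

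Two effects drive our results. First, at $\rho=\rho_s$, flagging a fraction $p$ costs order $p^2$, while tilting toward the teacher gains order $p^2\log(1/p)$. The logarithm wins, so a learning state overtakes the constant classifier before the latter loses stability. This forces a jump.

Second, for $\rho<\rho_s$, define $\lambda>0$ by

$$\operatorname{logit}\Phi(b_0+\lambda)=\operatorname{logit}\rho_0-\operatorname{logit}\rho-1/T,\tag{1}$$

where $\operatorname{logit}x=\log\frac x{1-x}$. A student with small overlap $R$ gains only $O(e^{-\lambda^2/2R^2})$ per sample. This cannot pay the entropic cost $R^2/2$ until $R$ is near

$$R_\dagger=\lambda/\sqrt{2\log\alpha}.$$

The proofs are in the appendices.

### 3.2 Theoretical Results

**A discontinuous collapse.** The thresholds below are deterministic and may depend on $N$. The constant $\delta$ does not.

**Theorem 1.** *Fix $\alpha>0$ and $b_0$.*

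*(a) Fix $T>0$. There are $\delta>0$ and, for large $N$, a threshold $\rho_c\in[\delta,\rho_s-\delta]$ such that the student collapses if $\rho\le\rho_c-N^{-1/3}$ and $\delta$-learns if $\rho_c\le\rho\le\frac12$.*

*(b) Fix $\rho\in(0,\frac12)$ and let $T$ range over any compact subset of $(0,\infty)$. There are $\delta>0$ and, for large $N$, a threshold $T_c\in[T_s+\delta,1/\delta]$ such that the student collapses if $T\ge T_c+N^{-1/3}$ and $\delta$-learns if $T\le T_c$.*

The transition occurs at ordinary parameter values. For the main example of [1], namely $\alpha=1.1$, $T=0.5$ and $b_0=-0.6$, we obtain $0.045\le\rho_c<0.12$ (App. D).

**Position of the transition.** Let $m=\varphi(b_0)/[\rho_0(1-\rho_0)]$ and $\Lambda=\rho_s(1-\rho_s)m^2$.

**Theorem 2.** *Fix $T>0$ and $b_0$. Let $\rho_c(\alpha)$ be any limit point of $\rho_c$ as $N\to\infty$.*

*(a) As $\alpha\to0$,*
$$\rho_s-\rho_c(\alpha)=\exp\Big(-\frac{1+o(1)}{2\Lambda\alpha}\Big).$$

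*(b) As $\alpha\to\infty$,*
$$\rho_c(\alpha)=(1+o(1))\,\frac{T\log\log\alpha}{2\alpha}.$$
*For every $\varepsilon>0$ and all large $\alpha$, the student at $\rho=\rho_c$ has $R\ge1-\varepsilon$ and $a_{\rm bal}\ge1-\varepsilon$ w.h.p.*

By (b), the required number of anomalies per dimension is asymptotic to $\frac T2\log\log\alpha$, whatever the fixed intrinsic imbalance.

**A lower bound on the training time.** At fixed $\rho$, enough data always restore learning at equilibrium. Reaching that equilibrium is much harder.

**Theorem 3.** *Fix $T>0$, $b_0$, $\rho\in(0,\rho_s)$ and $\varepsilon\in(0,\frac12]$. There is a function $r_\varepsilon(\alpha)>0$, with $r_\varepsilon(\alpha)\sim R_\dagger$ as $\alpha\to\infty$, such that the following holds. Let $\alpha$ be fixed or grow with $\log\alpha=o(N)$. For any thermal dynamics from the equilibrated start, any time $\tau$, and $0<r\le r_\varepsilon(\alpha)-\eta$,*

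$$\mathbb P\Big(\sup_{t\le\tau}R_t>r\Big)\le CN^2(1+\tau)\,e^{-(1-\varepsilon)Nr^2/2}+o(1).\tag{2}$$

Up to $\varepsilon$ and the prefactor, this is the bound for $\tau$ random guesses. At fixed $\alpha$ and small $\eta$, escape takes time $e^{\Omega(N)}$. If $1\ll\log\alpha\ll N/\log N$ and $\eta=o(R_\dagger)$, reaching any fixed positive overlap requires

$$\log\tau\cdot\log\alpha\ \ge\ \Big(\frac{\lambda^2}4-o(1)\Big)N.$$

**Height of the barrier.** Let $Z_R$ be the average of $W$ over the students with overlap $R$. The free-entropy profile is $f(R)=\frac12\log(1-R^2)+\frac1N\log Z_R$.

**Theorem 4.** *Fix $T>0$ and $b_0$.*

*(a) Fix $\rho\in(0,\rho_s)$ and $s>0$, and let $\alpha\to\infty$ with $\log\alpha=o(N)$. Then w.h.p.*
$$f(sR_\dagger)=-(1+o(1))\frac{s^2\lambda^2}{4\log\alpha}\quad\text{if }s<1,\qquad f(sR_\dagger)\ge c(s)>0\quad\text{if }s>1.$$

*(b) Fix $\rho\in[\rho_s,\frac12]$ and $\alpha$. There are arbitrarily small $R>0$ with $f(R)\ge c(R)>0$ w.h.p.*

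So the exponent of Theorem 3 is the true depth of the well, and the constant classifier is metastable exactly for $\rho<\rho_s$.

**Balanced against imbalanced training.** Consider the following Metropolis chain, whose start does not depend on the data. Initially $\mathbf w$ is uniform and $b$ is uniform on $[-1,1]$. A proposal draws $b'$ uniformly from $[-N,N]$. With probability $\frac12$ it draws $\mathbf w'$ uniformly, and otherwise it rotates $\mathbf w$ by the angle $1/N$ in a uniform direction.

**Theorem 5.** *Fix $T>0$, $b_0$, $\rho$ and $\varepsilon>0$. Each statement holds w.h.p.*

*(a) If $P=N^5$ and $\rho=\frac12$, the chain reaches $R>1-\varepsilon$ within $N^4$ steps.*

*(b) If $P=N^5$ and $0<\rho<\rho_s$, then $R\le\varepsilon$ during the first $\exp[\lambda^2N/(17\log N)]$ steps.*

*(c) Let $\alpha$ be fixed and $0<\rho<\rho_s$. Replace the bias proposal by $b'=b+\zeta$ with $\zeta$ uniform on $[-1,1]$. Then $R\le\varepsilon$ during the first $e^{cN}$ steps, for some $c>0$.*

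Part (c) shows that the chain also enters the trap without large jumps of the bias.

## 4 DISCUSSION

The constant classifier sits at $b=-\infty$, so it is not a finite solution of the saddle-point equations of [1]. Following a solution of those equations does not reveal where it is overtaken. Theorem 1 shows that this always happens, and that for $\rho\ne\frac12$ the noise crossover of [1] ends in a first-order transition.

Theorem 3 restricts the tuning of $\rho$. Whatever value is best at equilibrium, polynomial-time thermal training from the equilibrated start, with polynomially many samples and small local steps, requires $|\rho-\frac12|\le\frac12\tanh\frac1{2T}$. This window does not depend on $\alpha$ or $\rho_0$, and it shrinks to the balanced point as the noise grows.

In single-index learning, a signal of order $R^k$ can be found with polynomially many samples [15]. A halfspace with a frozen bias has $k=1$. Imbalance and a learned bias together make the signal smaller than every power of $R$.

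Our results have limits. They do not cover convex losses or stochastic gradient descent. They are not hardness results for the task, since a linear program separates the data. We do not prove that $\rho_c$ converges as $N\to\infty$. Theorem 4 identifies the barrier but gives no matching upper bound on the training time. Fast learning is proved only in the setting of Theorem 5(a).

## 5 CONCLUSION

At any positive temperature, the perceptron model of anomaly detection has a first-order collapse transition. Beyond the line $\rho=1/(1+e^{1/T})$, it also has a trap whose depth decreases only logarithmically with the amount of data.

# Appendix

Constants $c,C>0$ depend only on the parameters that are held fixed.

## A BASIC ESTIMATES

**Flagging rates.** For a Gaussian input, $u=\mathbf w^0\cdot\mathbf S$ and $h=\mathbf w\cdot\mathbf S$ are standard normal with correlation $R$. Given $h$, the probability of an anomaly is
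$$\pi_R(h)=\Phi\big((b_0+Rh)/\sqrt{1-R^2}\big).$$
We have $p=\Phi(b)=\rho_0p_++(1-\rho_0)p_-$. Plackett's identity states that the derivative of the bivariate normal distribution function in the correlation is its density. It gives

$$G:=p_+-p_-=\frac{\varphi(b)}{\rho_0(1-\rho_0)}\int_0^R\varphi\Big(\frac{b_0-zb}{\sqrt{1-z^2}}\Big)\frac{dz}{\sqrt{1-z^2}}.\tag{3}$$

Thus $G$ has the sign of $R$, and $|p_\pm-p|\le|G|\le C|R|\varphi(b)$. Also

$$G\sim mR\varphi(b),\quad p_\pm\sim p\qquad\text{when }R(1+|b|)\to0.\tag{4}$$

Since $p_\pm\le Cp$ and $1-p_\pm\le C(1-p)$, uniformly in $R$,

$$\psi\to0\ \ (b\to-\infty),\qquad\psi\to-\beta(1-2\rho)\le0\ \ (b\to+\infty).\tag{5}$$

**The sphere.** Under $\mu$, the overlap has density $c_N(1-R^2)^{(N-3)/2}$ with $\frac12\le c_N\le\sqrt N$. The cap bound [16, Lemma 2.2] states that $\mu(R\ge r)\le e^{-Nr^2/2}$ for $r\ge0$.

**Negligible sets.** Let $\Omega$ be the event that all samples have norm below $N/2$. It holds w.h.p. when $\log\alpha=o(N)$. On $\Omega$ we have $W=1$ for $b\le-N/2$, so

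$$\frac1{2N}\int_{-N}^NW(\mathbf w,b)\,db\ge\frac14\quad\text{for every }\mathbf w.\tag{6}$$

Now fix $\alpha$. Since $\psi\le\beta$, we have $\mathbb EZ(A)\le C\sqrt N\exp[(N-3)\sup_A\Sigma]$. In particular, $F\le C\log N$ if $\Sigma\le0$ everywhere. Replacing one sample changes any log-partition function by at most $\beta$, so its variance is $O(N)$ by the Efron–Stein inequality.

Call $A$ *negligible* if $Z(A)/Z\to0$ in probability. By (6) and the Markov and Chebyshev inequalities, each of the following suffices:

- **(N1)** $\sup_A\Sigma\le-c$, or $\mathbb E\log Z(A)\le-cN^{2/3}$.
- **(N2)** $\sup_A\Sigma\le0$ and $F\ge N^{3/5}$.
- **(N3)** $\sup_A\Sigma\le c/2$ and $F\ge cN$.

**Monotonicity.** Deleting a normal sample cannot decrease $W$. By Jensen's inequality, adding an anomaly increases $\mathbb E\log Z(A)$ by at least $\beta\inf_Ap_+$. Hence, for $\rho<\rho'$,

$$\mathbb E_{\rho'}\log Z(A)\ge\mathbb E_\rho\log Z(A)+\beta P(\rho'-\rho)\inf_Ap_+.\tag{7}$$

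As a function of $\beta$, $\mathbb E\log Z(A)$ is convex and $P$-Lipschitz, and it equals $\log\mu(A)$ at $\beta=0$. Likewise $\psi$ is increasing in $\rho$, convex in $\beta$, and zero at $\beta=0$. So the set $\{\Sigma\le0\}$ grows when $\rho$ or $\beta$ decreases.

## B FREE ENERGY NEAR THE CONSTANT CLASSIFIER

**Lemma 1.** *Let $0<\rho<\rho_s$. If $R\le0$, then $\psi\le0$. If $R>0$, then for all $b$,*

$$\psi\le\frac{\rho a_+}{\rho_0}\Phi(-h_R)\le C_0e^{-\lambda^2/2R^2},\qquad h_R=\frac{(b_0+\lambda)\sqrt{1-R^2}-b_0}R,$$

*where $C_0=(\rho a_+/\rho_0)e^{\lambda|b_0+\lambda|}$.*

*Proof.* Since $\log(1+x)\le x$, $\psi$ is at most

$$\ell:=\rho a_+p_+-(1-\rho)a_-p_-=\int_{-b}^\infty\Big[\frac{\rho a_+}{\rho_0}\pi_R(h)-\frac{(1-\rho)a_-}{1-\rho_0}(1-\pi_R(h))\Big]\varphi(h)\,dh.\tag{8}$$

If $R\le0$, then $p_+\le p_-$, and so $\ell\le0$. If $R>0$, then by (1) and $a_+/a_-=e^\beta$ the bracket is positive exactly for $h>h_R$. It never exceeds $\rho a_+/\rho_0$, which gives the first bound.

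Next, $h_R\ge\lambda/R-|b_0+\lambda|R$. Hence $\max(h_R,0)^2\ge\lambda^2/R^2-2\lambda|b_0+\lambda|$, and the Gaussian tail bound gives the second. ∎

The converse must resolve free energies of order $p^2$. Let $Z_{R,b}$ be the average of $W$ over the students with overlap $R$ and bias $b$.

**Lemma 2.** *There is $C=C(\beta,b_0)$ such that, for all $N\ge3$, $\alpha$, $\rho$, $|R|<1$ and $b$, with $q=R^2+C\sqrt{\alpha p}$,*

$$\frac1P\mathbb E\log Z_{R,b}\ge\psi-C\big(qe^{-(1-q)b^2}+e^{-pP}\big),\qquad\operatorname{Var}\log Z_{R,b}\le CpP.$$

*Proof.* Write $\mathbf w=R\mathbf w^0+\sqrt{1-R^2}\,\mathbf v$, with $\mathbf v$ a uniform unit vector orthogonal to $\mathbf w^0$. Let $W_j$, $Z_j$ and $\langle\cdot\rangle_j$ be the weight, partition function and Gibbs average over $\mathbf v$ for the first $j$ samples.

We first show that two replicas are nearly orthogonal. Independence and $p_\pm\le Cp$ give $\mathbb EW_j^{\pm2}\le e^{C_1pP}$. By Jensen's inequality, $\mathbb EZ_j^{-2}\le e^{C_1pP}$. Let $U$ be the integral of $W_j(\mathbf v)W_j(\mathbf v')$ over $\{\mathbf v\cdot\mathbf v'>y\}$. The cap bound gives $\mathbb EU\le e^{C_1pP-(N-1)y^2/2}$. Since $U/Z_j^2\le1$, the Cauchy–Schwarz inequality yields

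$$\mathbb E\langle\mathbf 1_{\mathbf v\cdot\mathbf v'>y}\rangle_j=\mathbb E\frac U{Z_j^2}\le\mathbb E\frac{\sqrt U}{Z_j}\le e^{C_1pP-(N-1)y^2/4}\le e^{-pP}$$

for $y^2=8(C_1+1)\alpha p$. Outside this event, $\mathbf w\cdot\mathbf w'\le R^2+y\le q$.

Now add the next sample $\mathbf S$, and put $Y=\langle\mathbf 1\{\mathbf S\text{ is flagged}\}\rangle_j$. The log-partition function increases by $\log(1\pm a_\pm Y)$, according to the class of $\mathbf S$. Given the earlier samples, $Y$ has mean $p_\pm$. By Taylor's formula, the mean increment is at least $\log(1\pm a_\pm p_\pm)-C\operatorname{Var}Y$.

The law of $\mathbf S$ has bounded density with respect to the standard Gaussian law. So $\operatorname{Var}Y$ is at most $C$ times its Gaussian variance. By Plackett's identity, that variance is

$$\Big\langle\int_0^{\mathbf w\cdot\mathbf w'}\frac{e^{-b^2/(1+z)}}{2\pi\sqrt{1-z^2}}\,dz\Big\rangle_j\le qe^{-(1-q)b^2}+\langle\mathbf 1_{\mathbf w\cdot\mathbf w'>q}\rangle_j.$$

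Taking expectations and summing over $j$ proves the first claim.

Deleting any one sample changes $\log Z_{R,b}$ by at most $a_+Y$, where $Y$ is now defined from all the other samples. Since $\mathbb EY^2\le Cp$, the Efron–Stein inequality gives the second claim. ∎

For fixed $\alpha,R,b$, apply Jensen's inequality on a small box around $(R,b)$ and then shrink the box. As $N\to\infty$, uniformly in $\rho$,

$$F/N\ge\Sigma(R,b)-C\alpha qe^{-(1-q)b^2}-o(1).\tag{9}$$

Averaging over $b$ only gives the same lower bound for $\mathbb Ef(R)$.

**At the spinodal.** At $\rho=\rho_s$ we have $\rho a_+=(1-\rho)a_-=\theta$, where $\theta=\tanh(\beta/2)$. Thus $\psi=\theta G-J$, with $J=\ell-\psi$. Since $\max(p_+,p_-)\ge p$, expanding the logarithms and using (4) gives

$$J\ge cp^2\ \text{ always},\qquad J\sim\frac{\theta^2m^2}{2\Lambda}p^2\ \text{ when }b\to-\infty,\ Rb\to0.\tag{10}$$

Moreover, $\psi$ is affine in $\rho$, with $cp\le\partial_\rho\psi\le Cp$.

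**Lemma 3.** *Fix $T$, $b_0$, $\varepsilon>0$ and $\bar\alpha$. There are $c,K>0$ with the following property. If $\alpha\le\bar\alpha$, $b\le-K$ and $\alpha\Lambda b^2\ge1+\varepsilon$, then for large $N$,*
$$F\ge c\alpha\Phi(b)^2N\quad\text{for all }\rho\ge\rho_s-c\Phi(b).$$

*Proof.* Take $R=\alpha\theta m\varphi(b)$. By (4) and (10), at $\rho=\rho_s$,

$$\Sigma=\frac{\alpha\theta^2m^2}{2\Lambda}\Big[(1+o(1))\,\alpha\Lambda\varphi(b)^2-(1+o(1))\,p^2\Big]$$

as $b\to-\infty$, uniformly for $\alpha\le\bar\alpha$. Since $\varphi(b)\ge|b|p$, this is at least $c'\alpha p^2$.

Here $q=O(\sqrt p)$, so the error term in (9) is $O(\alpha b^2p^{5/2})=o(\alpha p^2)$. Lowering $\rho$ by $cp$ lowers $\Sigma$ by at most $Cc\alpha p^2$, and raising $\rho$ increases it. Take $c$ small. ∎

**Proof of Theorem 4(b).** For fixed $\alpha$, the preceding proof applies to every sufficiently negative $b$, and so to arbitrarily small $R>0$. It gives $\mathbb Ef(R)\ge c(R)>0$. The variance of $f(R)$ is $O(1/N)$. ∎

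## C THE COLLAPSE TRANSITION

**Lemma 4.** *Fix $\alpha$ and $b_0$, and let $(\rho,\beta)$ range over a compact subset of $(0,\frac12]\times(0,\infty)$. There is $\delta>0$ such that the student $\delta$-learns whenever $F\ge N^{3/5}$.*

*Proof.* By compactness, it suffices to work in a small neighborhood of each point. By (3), it suffices to show that $R\ge\gamma$ and $|b|\le K$ w.h.p., for some constants $\gamma,K>0$.

*Near a point with $\rho<\rho_s$.* Lemma 1 gives $\gamma>0$ such that $\Sigma\le0$ for $R\le\gamma$. For $R\ge\gamma$ we have $\Sigma\le-\gamma^2/2+\alpha\psi$. By (5), this is negative for $|b|>K$. Apply (N2).

*Near a point with $\rho\ge\rho_s$.* Lemma 3 and the Lipschitz bound in $\beta$ give $F\ge cN$. By (5) and (N3), $b$ is bounded w.h.p.

To bound $R$, use the coordinates
$$\xi=\frac R{\sqrt{1-R^2}},\qquad k=\frac{b-Rb_0}{\sqrt{1-R^2}}.$$
The density of $\mu$ is then proportional to $(1+\xi^2)^{-(N+1)/2}$. The student flags $\mathbf S$ when $\mathbf v\cdot\mathbf S+\xi(u+b_0)+k>0$.

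The label of $\mathbf S$ is the sign of $u+b_0$. So increasing $\xi$ at fixed $(\mathbf v,k)$ never creates an error. In particular, for $\xi\le1$, $\psi$ is at most its value at $(1,k)$. By (5) and (N3), the set $\{\xi\le1,|k|>K'\}$ is negligible for large $K'$.

Let $V(\xi)$ be the integral of $e^{-\beta\mathcal E}$ over $\mathbf v$ and $|k|\le K'$. For $\gamma\le1/3$, change $\xi$ from $\gamma$ to $2\gamma$ in one sample's term at a time. Let $e\ge e'$ be that sample's error indicators before and after the change. Let $\langle\cdot\rangle$ be the average over $(\mathbf v,k)$ weighted by the other samples. The logarithm of the integral increases by

$$\log\frac{1-a_-\langle e'\rangle}{1-a_-\langle e\rangle}\ge a_-\langle e-e'\rangle.$$

For fixed $(\mathbf v,k)$, the mean of $e-e'$ is
$$\mathbb E\big|\Phi(k+2\gamma(u+b_0))-\Phi(k+\gamma(u+b_0))\big|\ge c\gamma.$$
Hence $\mathbb E\log V(2\gamma)-\mathbb E\log V(\gamma)\ge c_1\gamma N$, with $c_1$ independent of $\gamma$.

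Since $V$ is nondecreasing, comparison with the range $2\gamma\le\xi\le3\gamma$ gives, w.h.p.,

$$\frac{Z(\xi\le\gamma,|k|\le K')}Z\le\frac C\gamma(1+9\gamma^2)^{(N+1)/2}\frac{V(\gamma)}{V(2\gamma)}\le e^{N(9\gamma^2/2-c_1\gamma+o(1))}.$$

This tends to $0$ for small $\gamma$, so $R$ is bounded below by a positive constant. ∎

**Proof of Theorem 1.** Take any $(\rho_1,\beta_1)$ with $0<\rho_1<\rho_s(1/\beta_1)$. By Lemma 1 and monotonicity, there is $r>0$ such that $\Sigma\le0$ on $\{R\le r\}$ whenever $\rho\le\rho_1$ and $\beta\le\beta_1$. On $\{R\ge r\}$ we have $\Sigma\le-r^2/2+\alpha\beta\rho$. Therefore

$$F\le C\log N\quad\text{if }\rho\le\rho_1,\ \beta\le\beta_1\text{ and }\alpha\beta\rho\le r^2/2.\tag{11}$$

(a) Define $\rho_c$ as the least multiple of $1/P$ at which $F\ge N^{3/5}$. Lemma 3 and (11) give $\rho_c\in[\delta,\rho_s-\delta]$. For $\rho\ge\rho_c$, (7) gives $F\ge N^{3/5}$, and Lemma 4 applies.

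Let $\rho\le\rho_c-N^{-1/3}$ and $A=\{p_+\ge\gamma\}$. Applying (7) with $\rho'=\rho_c-1/P$ gives
$$\mathbb E\log Z(A)\le N^{3/5}-\beta\gamma(\alpha N^{2/3}-1).$$
So $A$ is negligible by (N1). Outside $A$,
$$\Sigma\le-R^2/2+\alpha a_+\gamma-\alpha a_-p_-/2.$$
Since $\gamma$ is arbitrary, (N1) shows that $R$ and $p_-$ also tend to $0$.

(b) Define $\beta_c=1/T_c$ as the least $\beta$ at which $F=N^{3/5}$. Lemma 3 at $T=T_s$ and the Lipschitz bound keep $\beta_c$ a positive distance below $1/T_s$. Equation (11) keeps it away from $0$. Since $F$ is convex and vanishes at $\beta=0$, we have $F\ge N^{3/5}$ for $\beta\ge\beta_c$. Lemma 4 applies there.

Let $T\ge T_c+N^{-1/3}$ and $A=\{|R|\ge\gamma\}$. Convexity and the cap bound give
$$\mathbb E\log Z(A)\le N^{3/5}+(1-\beta/\beta_c)\log\mu(A)\le-cN^{2/3}.$$
Outside $A$, we have $\Sigma\le\alpha\ell\le\alpha(C\gamma-cp)$, because $\rho$ stays a positive distance below $\rho_s$. By (N1), $R$ and $p$ tend to $0$, and hence so do $p_\pm$. ∎

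## D POSITION OF THE TRANSITION

**Proof of Theorem 2(a).** Fix $\varepsilon\in(0,1)$. Lemma 3 with $b=-\sqrt{(1+\varepsilon)/(\Lambda\alpha)}$ gives $\rho_s-\rho_c(\alpha)\ge c\Phi(b)$ for small $\alpha$.

For the converse, let $b_1=-\sqrt{(1-\varepsilon)/(\Lambda\alpha)}$ and $d=|b_1|\varphi(b_1)$. We show that $\Sigma\le0$ everywhere at $\rho=\rho_s-d$, which gives $\rho_s-\rho_c(\alpha)\le d$. Lemma 1 covers $R\le0$. For $R>0$, with $J$ evaluated at $\rho_s$,

$$\Sigma\le\big(\alpha\theta G-R^2/2\big)-\alpha J-c\alpha dp.$$

The term in parentheses is negative unless $R\le C\alpha\varphi(b)$. In that case $R(1+|b|)=O(\alpha)$. By (4), the term is then at most
$$M=(1+o(1))\,\alpha^2\theta^2m^2\varphi(b)^2/2.$$
Take $K$ large and then $\alpha$ small. There are three cases.

- If $b\ge-K$, then $M\le C\alpha^2\le\alpha J$, by the first part of (10).
- If $b_1\le b\le-K$, then $M\le\alpha J$ by the second part of (10), since $\varphi(b)\le(1+K^{-2})|b|p$ and $\alpha\Lambda b^2\le1-\varepsilon$.
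- If $b\le b_1$, then $\varphi(b)^2\le2|b|\varphi(b)p\le2dp$, so $M\le c\alpha dp$.

Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Theorem 2(b).** Put $L=\log\log\alpha$ and $\rho=yTL/(2\alpha)$, with $y\in[\frac12,2]$. Fix $\varepsilon\in(0,\frac12)$. By (1), $b_0+\lambda\sim\sqrt{2\log\alpha}$.

Suppose $R>0$ and $1-R^2\ge e^{-(1-\varepsilon)L}$. Then $h_R\ge(\log\alpha)^{\varepsilon/2}/R$ for large $\alpha$. Lemma 1 and $\Phi(-h)\le h^{-2}$ give
$$\alpha\psi\le CL(\log\alpha)^{-\varepsilon}R^2\le R^2/2.$$
So $\Sigma$ can be positive only where $R>0$ and $1-R^2<e^{-(1-\varepsilon)L}$. There,

$$\Sigma\le\frac L2\big[yT\log(1+a_+p_+)-(1-\varepsilon)\big]-\frac{\alpha a_-p_-}2.\tag{12}$$

Since $T\log(1+a_+p_+)\le1$, we have $\Sigma\le0$ everywhere for $y=1-\varepsilon$. This is the lower bound on $\rho_c$.

For the upper bound take $y=1+\varepsilon$. Jensen's inequality gives $\mathbb E\log Z_{R,b}\ge\beta P(\rho p_+-p_-)$. Choose $R>0$ and $b$ with
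$$\sqrt{1-R^2}=\frac\gamma{2\sqrt{\log\alpha}},\qquad b=Rb_0-\gamma.$$
A normal sample has $u+b_0\le0$, so $p_-\le\Phi(-2\sqrt{\log\alpha})\le\alpha^{-2}$. Also $p_+\to\Phi(b_0-\gamma)/\rho_0$ as $\alpha\to\infty$. Averaging over a small box as in (9),

$$\liminf_{N\to\infty}\frac FN\ge\frac L2\Big[(1+\varepsilon)\frac{\Phi(b_0-\gamma)}{\rho_0}-1-o(1)\Big].$$

This is positive for small $\gamma$ and large $\alpha$.

Finally, at $\rho=\rho_c$ we have $|y-1|\le2\varepsilon$ for large $N$. By (N2), the student lies in $\{\Sigma>0\}$ w.h.p. There $R\to1$ as $\alpha\to\infty$, and (12) forces $p_+\ge1-C\varepsilon$ and $p_-\le CL/\alpha$. Take $\varepsilon$ small. ∎

**The numerical example.** Functions of two jointly Gaussian variables with correlation $R$ have correlation at most $|R|$ (Gebelein's inequality). Hence $|G|\le|R|\sqrt{p/[\rho_0(1-\rho_0)]}$. Substituting in $\ell$ gives $\ell\le D|R|\sqrt p-gp$, where

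$$g=(1-\rho)a_--\rho a_+,\qquad D=\rho a_+\sqrt{\tfrac{1-\rho_0}{\rho_0}}+(1-\rho)a_-\sqrt{\tfrac{\rho_0}{1-\rho_0}}.$$

Maximizing over $R$ shows that $\Sigma\le0$ everywhere if $\alpha D^2\le2g$. For $\alpha=1.1$, $T=0.5$, $b_0=-0.6$ and $\rho=0.045$, we have $\alpha D^2<1.05<1.07<2g$. On the other side, $\rho_s=1/(1+e^2)<0.12$.

## E THE BARRIER AND THE TRAINING TIME

**Proof of Theorem 3.** Let $r_\varepsilon(\alpha)$ be the largest $r\le\frac12$ such that
$$C_0\alpha e^{-\lambda^2/2R^2}\le\varepsilon R^2/2\quad\text{for all }R\in(0,r].$$
It is positive, and taking logarithms shows that $r_\varepsilon(\alpha)\sim R_\dagger$. Put $X=N\max(R,0)^2/2$. Lemma 1 gives

$$\mathbb EW\le e^{\varepsilon X}\quad\text{for }R\le r_\varepsilon\text{ and all }b.\tag{13}$$

By the cap bound, $X$ is stochastically dominated under $\mu$ by a standard exponential variable. So for $0<r\le r_\varepsilon$,

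$$\mathbb EZ(r\le R\le r_\varepsilon)\le2e^{-(1-\varepsilon)Nr^2/2}.\tag{14}$$

Let $\nu=W\mu$. On $\Omega$, (6) shows that the initial law is at most $4\nu$. Since $\nu$ is invariant, the same holds at every time. The initial state has $R>r$ with probability at most $e^{-Nr^2/2}$. It remains to bound the probability of a first entry into $B=\{R>r\}$.

*Local steps.* A first entry lands in $\{r<R\le r+\eta\}$. At a given step, its probability is at most four times the right side of (14).

*Metropolis steps.* Let $\mathsf Q$ be the proposal kernel. It is independent of the data and preserves $\mu$. By (13), a first entry at a given step has probability at most
$$4\int_{B^c}\mathbb EW(x)\,\mathsf Q(x,B)\,d\mu(x)\le4e^{\varepsilon Nr^2/2}\mu(B)\le4e^{-(1-\varepsilon)Nr^2/2}.$$
A union bound over the steps proves (2) for discrete chains.

*Langevin dynamics.* We may assume $r>1/N$, since otherwise (2) is trivial. Let $\mathcal D$ be the Dirichlet form with reference measure $\nu$. For each dataset, $W$ is bounded above and away from zero, so the form is regular. Let $\sigma$ be the hitting time of $B$, and put $H(x)=\mathbb E_xe^{-\sigma/\tau}$.

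We use the standard characterization of the equilibrium potential of an open set [17, §2.1 and §4.2]. It states that $H$ minimizes $\int g^2d\nu+\tau\mathcal D(g)$ among functions with $g=1$ on $B$. Varying in the direction $1-H$ shows that the minimum equals $\int H\,d\nu$.

Choose the test function $g(R)$ that rises linearly from $0$ to $1$ on $[r-1/N,r]$. Subtracting $\nu(B)$ from both sides gives
$$\int_{B^c}H\,d\nu\le(1+\tau N^2)\,Z(r-1/N\le R\le r).$$
Now $\mathbb P_x(\sigma\le\tau)\le e\,H(x)$, and the initial law is at most $4\nu$. Averaging over the data with (14) proves (2). ∎

**Proof of Theorem 4(a).** Let $R=sR_\dagger$, so that $R\to0$ and $NR^2\to\infty$.

If $s<1$, then (13) gives $\mathbb EZ_R\le e^{\varepsilon NR^2/2}$ for every $\varepsilon$ and large $N$. By (6), $Z_R\ge1/4$ w.h.p. Hence $\log Z_R=o(NR^2)$ in probability, which is the claim.

If $s>1$, choose $b_*$ with $\alpha\Phi(b_*)=\gamma$, for a small constant $\gamma$. For $b\in[b_*-1/N,b_*]$ we have $\alpha p\to\gamma$ and $-Rb\to s\lambda>\lambda$. The bracket in (8) is therefore at least a positive constant for all $h\ge-b$. Thus $\psi\ge\ell-Cp^2\ge cp$.

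For small $\gamma$ we have $q\le1/4$ in Lemma 2. Its two error terms are then at most $p^{3/2+o(1)}$ and $Ce^{-\gamma N/2}$. Both are $o(p)$, since $\log\alpha=o(N)$. So $\log Z_{R,b}$ has mean at least $cN$ and variance $O(N)$. The same holds for its average over the interval. By Jensen's inequality, $\log Z_R$ is at least that average minus $\log(2N^2)$. ∎

## F BALANCED AGAINST IMBALANCED TRAINING

**Proof of Theorem 5(a).** Halfspaces have VC dimension $N+1$. The Vapnik–Chervonenkis inequality, applied to each class, shows that w.h.p.
$$\mathcal E/P=(1-G)/2+O(N^{-2}\log N)$$
uniformly over all students. Fix such a dataset.

We claim that, from any state with $R\le1-\varepsilon$, the proposal increases $G$ by at least $cN^{-3/2}$ with probability at least $cN^{-2}$.

If $R\le0$, then $G\le0$. With probability at least $c/N$, the proposal has $R'\ge N^{-1/2}$ and $|b'|\le1$. Then $G'\ge cN^{-1/2}$ by (3).

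If $R>0$, then $\partial_bG$ has the sign of $\pi_R(-b)-\rho_0$. So $G(R,\cdot)$ is maximal at $b_R=b_0(1-\sqrt{1-R^2})/R$, and $|b_R|\le|b_0|$. A rotation gives $R'\ge R+cN^{-3/2}$ with probability at least $c$. Independently, $|b'-b_R|\le1/N$ with probability $N^{-2}$. In that case (3) gives
$$G(R',b')\ge G(R,b_R)-CN^{-2}+cN^{-3/2}.$$
This proves the claim.

Each such proposal lowers $\mathcal E$ by at least $cPN^{-3/2}$ and is accepted. With probability at least $1-N^4e^{-\beta\sqrt N}$, none of the first $N^4$ steps raises $\mathcal E$ by more than $\sqrt N$. Suppose $R\le1-\varepsilon$ throughout. Outside an event of vanishing probability, at least $cN^2$ such proposals then occur. The loss falls by at least $cP\sqrt N-N^{9/2}>P$, which is impossible. ∎

**Proof of Theorem 5(b) and (c).** The initial law $\mu_0$ is at most $N\mu$. The Metropolis kernel is at most $I+\mathsf Q$, with proposals outside $[-N,N]$ counted as staying put. Given the data, the law at step $j$ is therefore at most

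$$\mu_0(I+\mathsf Q)^j\le2^jN\mu.\tag{15}$$

(b) Let $j_0$ be the first step that proposes $b'\le-N/2$. W.h.p. $j_0\le\log_2N$. On $\Omega$ that proposal has $W=1$, so the state after step $j_0$ has $W\ge1$.

By (15), on the event $j_0=j\le\log_2N$, the law at step $j$ is at most $N^2\nu$. The proof of Theorem 3 applies from then on, with $N^2$ in place of $4$. The earlier steps are covered by (15) and the cap bound. Sum over $j$, and take $r=r_{\varepsilon'}(\alpha)$ with $\varepsilon'$ small. Since $\log\alpha=4\log N$, we have $r\to0$ and $Nr^2/2\sim\lambda^2N/(16\log N)$. The claim follows.

(c) Let $r=\min(\varepsilon,r_{1/2}(\alpha))$ and fix $j$. The left side of (15) is a data-independent measure of mass $2^j$ under which $\mathbf w$ is uniform. By the law of large numbers, every state and proposal up to step $j$ satisfies, in probability,
$$R=o(1),\qquad P^{-1}\log W=-\beta(1-2\rho)\Phi(b)+o(1).$$
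So w.h.p. exactly the proposals with $\zeta<0$ are accepted, and $b$ drifts toward $-\infty$. With a probability that approaches $1$ as $j$ grows, the state at step $j$ then has $W\ge e^{-Nr^2/8}$.

On that event its law is at most $2^jNe^{Nr^2/8}\nu$. The proof of Theorem 3, with $\varepsilon=\frac12$, bounds the probability of exceeding $r$ in the next $\tau$ steps by $2^jN\tau e^{-Nr^2/8}$. Take $\tau=e^{Nr^2/16}$, let $N\to\infty$, and then let $j\to\infty$. ∎
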